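# Wait-and-See Decisions across Prices Certify Scenario Reduction for Convex Two-stage Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Decision-based scenario reduction compares two distributions through the decisions that are optimal for their individual scenarios. These decisions do not hedge. Existing guarantees therefore assume that the comparison dominates cost differences at every decision, or add a norm to enforce this. We show that neither is needed if the problem-dependent divergence of Bertsimas and Mundru is evaluated across first-stage prices, even with an unrelated transport plan at each price. For convex Lipschitz recourse on a compact convex set in $\mathbb R^k$, the regret of an $m$-scenario model is bounded by a small explicit power of the price-averaged divergence. After scaling, the constants depend only on $k$ and $m$. For linear problems, the regret is at most a combinatorial constant times the largest divergence over prices. If only the right-hand side is random, this constant is independent of $m$, and an exact formula recovers the expected cost, up to a constant, from the distributions of single-scenario decisions at finitely many prices. For an unconstrained maximum of $K>k\ge2$ affine functions with fixed generic slopes, exactly $\binom{K-1}{k}$ nondegenerate prices are needed. With a random technology matrix and $k\ge2$, no stability bound holds uniformly in $m$.

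**Key words:** scenario reduction, two-stage stochastic optimization, stability, wait-and-see solutions, Euler characteristic

## 1. Introduction

Consider a planner who must buy capacity before demand is known. Given a list of demand scenarios, the easiest thing to do is to solve the deterministic problem for each one. The resulting *wait-and-see* decisions are often poor plans, because a planner who knows the future never pays for flexibility. The best plan under uncertainty may resemble none of them.

Nevertheless, such decisions work well as a guide to scenario reduction. Bertsimas and Mundru (2023) call two scenarios close if the optimal decision of each performs well in the other. They then seek a distribution $\mathbb Q$ with $m$ scenarios that is close to the data $\mathbb P$ in the resulting transport divergence. In this paper, we ask whether closeness of unhedged decisions can imply that $\mathbb Q$ yields a good hedged decision.

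We study the problem
$$\min_{z\in\mathcal Z}\ f'z+F_{\mathbb P}(z),\qquad F_{\mathbb P}(z)=\mathbb E_{\mathbb P}[q(z;\xi)],\tag{1}$$
where $\mathcal Z\subset\mathbb R^k$ and the recourse cost $q(\cdot;\xi)$ is convex. We call $f$ the *price*. The main example is linear recourse,
$$q(z;\xi)=\min\{c'y:\ y\ge0,\ A(\xi)z+Wy\ge M\xi\},\tag{2}$$
where $A(\xi)$ is the technology matrix.

At a single price the answer is negative, since very different cost functions can share a minimizer. We therefore let the price vary. If we could follow one scenario across all prices, convex duality would recover its cost function. The divergence does not follow scenarios, because it matches them anew at each price. When optimal decisions are unique, its vanishing says only that two unlabeled histograms of decisions agree. We show that this information suffices when $\mathbb Q$ has finitely many scenarios, and that it can fail otherwise.

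### 1.1. Contributions

1. For convex Lipschitz recourse on a compact convex set, any $\mathbb P$, and any $m$-point $\mathbb Q$, we bound the regret by a power of the price-averaged divergence (Theorem 1). After scaling, the bound is independent of the number of original scenarios, the dimension of $\xi$, and the size of the second stage.

2. For linear recourse on a polytope, we prove a linear bound in terms of the largest divergence over prices (Theorem 3). Its constant counts cells in price space and involves no condition number.

3. For linear recourse with a fixed technology matrix, we express $F_{\mathbb P}$, up to a constant, through the distributions of wait-and-see decisions at finitely many prices (Theorem 2). Minimizing the divergence at these prices certifies regret $O(m^{-1/k})$, whatever the dimension of $\xi$ (Corollary 1).

4. We identify two limits. An unconstrained problem with $K>k\ge2$ fixed generic slopes needs exactly $\binom{K-1}{k}$ nondegenerate prices (Theorem 4). With a random technology matrix, two continuous distributions can have zero divergence at every price and different optimal decisions (Theorem 5).

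### 1.2. Related Work

Classical scenario reduction transports probability under a metric on scenarios (Dupačová et al. 2003), and Rujeerapaiboon et al. (2022) determine its worst-case error. Henrion and Römisch (2022) work directly with the uniform error in the expected recourse cost. The divergence studied here is due to Bertsimas and Mundru (2023). Hewitt et al. (2022) cluster with the same pairwise cost, and Werner et al. (2026) study problem-driven costs for mixed-integer problems.

The stability result of Bertsimas and Mundru assumes that distinct scenarios have distinct optimal decisions. It also assumes that a multiple of the pairwise cost dominates $|q(z;\xi)-q(z;\zeta)|$ at every $z$. Peyrouset and Tran (2026) point out a gap in that analysis and give a direct proof under a domination hypothesis. They verify this hypothesis for the Bertsimas–Mundru cost in linear problems by including a norm term, and their constant diverges as its weight tends to zero. We use no injectivity, domination or norm term. In exchange, we need the divergence at more than one price.

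The mean wait-and-see value is a lower bound for Problem (1) (Madansky 1960), and Wallace (2000) explains why wait-and-see decisions are poor candidates for its solution. Our results agree with both. They concern the information in the distribution of these decisions.

Several of our tools come from geometry. For two finite distributions with rational weights, the zero-divergence case of Theorem 1 is in substance a consequence of the uniqueness theorem of Fu (1989) for Lagrangian cycles. Schapira (1995) gives a related inversion formula. Our contribution there is a quantitative estimate in which one distribution is arbitrary. Lemma 4 is a standard use of the Euler characteristic, close to the decompositions of Brion (1988), Lawrence (1991), and Naiman and Wynn (1997). The rank bound in the sufficiency half of Theorem 4 is known (De Loera et al. 1996). The example in Theorem 5 combines a box spline with a switching configuration of the kind used in tomography (Lorentz 1949).

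### 1.3. Notation

A prime denotes transposition of a vector or differentiation of a scalar function. We write $\|\cdot\|$ for the Euclidean norm and $\delta_x$ for the point mass at $x$. For a random vector $Y$, the symbol $W_1(Y)$ denotes the 1-Wasserstein distance between its laws under $\mathbb P$ and under $\mathbb Q$. The letter $C$ denotes a constant that depends only on $k$ and may change from line to line.

### 1.4. Structure of the paper

Section 2 defines the divergence. Section 3 treats convex recourse, and Section 4 treats linear recourse. Section 5 gives examples that limit these results, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Problem Setting

Except in Section 4.4, we make the following assumption.

**Assumption 1.** *The set $\mathcal Z\subset\mathbb R^k$ is nonempty, compact and convex, and lies in the ball of radius $R$ about the origin. The cost $q(z;\xi)$ is measurable in $\xi$, and is convex and $L$-Lipschitz in $z\in\mathcal Z$.*

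Adding a constant to a scenario's cost changes no decision, so we may assume that $q$ is bounded. We measure the quality of $\mathbb Q$ by
$$\Gamma(\mathbb P,\mathbb Q)=\max_{\mathcal Z}(F_{\mathbb Q}-F_{\mathbb P})-\min_{\mathcal Z}(F_{\mathbb Q}-F_{\mathbb P}).$$
Every decision that is optimal under $\mathbb Q$ has regret at most $\Gamma$ under $\mathbb P$. This holds at every price, and it remains true after adding any first-stage costs or constraints, including integrality.

### 2.2. Problem-dependent divergence

Let
$$w_\xi(f)=\min_{z\in\mathcal Z}\{f'z+q(z;\xi)\},\qquad r_f(z;\xi)=f'z+q(z;\xi)-w_\xi(f).$$
Let $z_f(\xi)$ be a minimizer, chosen by any jointly measurable rule. The function $w_\xi$ is concave and $R$-Lipschitz, and $z_f(\xi)$ is a supergradient of it at $f$.

**Definition 1** (Bertsimas and Mundru 2023). The divergence at price $f$ is
$$D_f(\mathbb P,\mathbb Q)=\inf_\pi\mathbb E_\pi[d_f(\xi,\zeta)],\qquad d_f(\xi,\zeta)=\tfrac12\big[r_f(z_f(\zeta);\xi)+r_f(z_f(\xi);\zeta)\big],$$
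where $\pi$ ranges over the couplings of $\mathbb P$ and $\mathbb Q$.

This is their $\mathcal D_S^2$, without a norm term. The linear terms cancel in $d_f$, so
$$d_f(\xi,\zeta)\le L\|z_f(\xi)-z_f(\zeta)\|.\tag{3}$$

**Lemma 1.** *Let $z\in\mathcal Z$, and let $\Delta$ contain the ball of radius $L$ about the origin. Then*
$$q(z;\xi)=\max_{f\in\Delta}\{w_\xi(f)-f'z\},\tag{4}$$
$$r_f(z;\xi)\ge w_\xi(\tilde f)-w_\xi(f)-(\tilde f-f)'z\qquad\text{for all }f,\tilde f.\tag{5}$$

*Proof.* The inequality $w_\xi(\tilde f)\le\tilde f'z+q(z;\xi)$ gives (5) and one direction of (4). Equality holds when $-\tilde f$ is a subgradient at $z$, and there is one of norm at most $L$. □

## 3. Stability for Convex Recourse

### 3.1. Main result

**Theorem 1.** *Under Assumption 1, let $\mathbb P$ be any distribution and let $\mathbb Q$ have at most $m$ scenarios. Let $\bar D$ be the average of $D_f(\mathbb P,\mathbb Q)$ over $f\in[-3L,3L]^k$. Then*
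$$\Gamma(\mathbb P,\mathbb Q)\le C\,LR\,m^{1/9}\Big(\frac{\bar D}{LR}\Big)^{\alpha_k},\qquad\alpha_k=\frac{10^{1-k}}{2k+2}.$$
*For $k=1$ the factor $m^{1/9}$ can be omitted. In particular, if $\bar D=0$, then $\mathbb P$ and $\mathbb Q$ have the same optimal decisions at every price.*

The proof fixes the decision variables one at a time. We show that if the distributions of wait-and-see decisions are close on average over prices, then they remain close after one variable is fixed at a typical value. When one variable is left, the expected cost can be read from distribution functions.

We work with smoothed conjugates of the costs. Fix $\tau\in(0,1)$ and a smooth even function $b\ge0$ with
$$b''>0,\qquad |b'|\le4,\qquad b'(2)\ge3,\qquad b\le\tau\text{ on }[-1,1].$$
No constant below depends on $\tau$. For $1\le j\le k$, let $\mathcal U_j$ consist of the functions
$$u(g)=v(g)+\sum_{a=1}^jb(g_a),\qquad g\in\mathbb R^j,$$
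where $v$ is smooth and convex and $|\partial_av|\le1$ for all $a$.

Write $g=(t,\hat g)$. For $|s|<2$, define the *slice*
$$u^s(\hat g)=\min_t\{u(t,\hat g)-st\}.$$
The minimizer is unique and lies in $(-2,2)$. For $j\ge2$, the implicit function theorem gives $u^s\in\mathcal U_{j-1}$. Slicing corresponds to fixing the first decision variable at $s$.

Let $I_j$ and $J_j$ be the centered cubes in $\mathbb R^j$ with half-sides $2+j/k$ and $2+(j-\frac12)/k$. For distributions $\mathbb P,\mathbb Q$ on $\mathcal U_j$, put
$$\eta_j(\mathbb P,\mathbb Q)=\int_{I_j}W_1(\nabla u(g))\,dg.$$
Gradients in $\mathcal U_j$ are bounded, so the divergence theorem gives
$$\int_{[-3,3]^j}\operatorname{tr}\nabla^2u\le C.\tag{6}$$

### 3.2. Recovering curvature

The next lemma is the only place where the finite support of $\mathbb Q$ is used.

**Lemma 2.** *Let $j\ge2$, and let $\mathbb P,\mathbb Q$ be distributions on $\mathcal U_j$, where $\mathbb Q$ has at most $m$ atoms. Let $\phi:\mathbb R^j\times\mathbb R^j\to[-1,1]$ be 1-Lipschitz, with $\phi(g,z)=0$ for $g\notin J_j$. Then*
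$$\Big|(\mathbb E_{\mathbb P}-\mathbb E_{\mathbb Q})\int\phi(g,\nabla u(g))\,\partial_{11}u(g)\,dg\Big|\le C(m^2\eta_j)^{1/5}.\tag{7}$$

*Proof.* We bound the integrand above by the divergence of a vector field, in such a way that the bound is nearly tight on the atoms of $\mathbb Q$.

By mollification, assume that $\phi$ is smooth in $z$. Let $\varepsilon>0$ be smaller than a constant depending on $k$, and put $h=\varepsilon^3/m^2$. Choose smooth functions $\chi_i\ge0$ that sum to one on $J_j$ and to at most one everywhere, with $\|\nabla\chi_i\|\le C/h$. Choose them supported in balls $B_i\subset I_j$ of radius $h$ and centers $g_i$, with bounded overlap. Write $2B_i$ and $3B_i$ for the concentric dilates.

*Step 1: two kinds of balls.* Let $\bar u$ be the average of $\mathbb E_{\mathbb Q}u$ and the unweighted mean of the atoms of $\mathbb Q$. Then $\mathbb E_{\mathbb Q}\nabla^2u\preceq2\nabla^2\bar u$, and every atom satisfies $\nabla^2u\preceq2m\nabla^2\bar u$. Let $A_i$ be the average of $\nabla^2\bar u$ over $3B_i$, with eigenvalues $\lambda_{i1}\ge\lambda_{i2}\ge\cdots$.

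Let $\tilde u(g)$ be the average of $\bar u$ over the ball of radius $4h$ about $g$. On $B_i$ we have $A_i\preceq C\nabla^2\tilde u$. Therefore
$$\sum_ih^j\lambda_{i1}\lambda_{i2}\le C\int_{I_j}\det(I+\nabla^2\tilde u)\le C.\tag{8}$$
The last integral is the volume of the image of $I_j$ under the injective map $g\mapsto g+\nabla\tilde u(g)$, and this image lies in a fixed bounded set.

Every smooth convex $u$ also satisfies
$$\sup_{B_i}\|\nabla u-\nabla u(g_i)\|\le Ch\operatorname{avg}_{3B_i}\operatorname{tr}\nabla^2u.\tag{9}$$
To see this, subtract the tangent plane at $g_i$, so that $u\ge0$. The gradient on $B_i$ is at most $h^{-1}\sup_{2B_i}u$. By the mean value inequality, this supremum is at most $C$ times the average of $u$ over the sphere $\partial(3B_i)$. Now use $u(g)\le(g-g_i)'\nabla u(g)$ and the divergence theorem.

Call $i$ *mild* if $\lambda_{i1}\le\varepsilon^{-2}$, and *steep* otherwise. By (9), the gradient of each atom varies by at most $C\varepsilon/m$ on a mild ball. By (8),
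$$\sum_{i\text{ steep}}h^j\lambda_{i2}\le C\varepsilon^2.\tag{10}$$

*Step 2: a vector field for each ball.* Let $e$ be the original first coordinate vector.

If $i$ is mild, keep the original coordinates. For each $a\ge2$, the values of $\partial_au$ on $B_i$, over all atoms, lie in $m$ intervals of total length at most $C\varepsilon$. Choose a smooth $p_a:\mathbb R\to\mathbb R$ with $0\le p_a'\le1$, with $p_a'=0$ on these intervals, and with $|p_a(t)-t|\le C\varepsilon$.

If $i$ is steep, use the ordered eigenvectors of $A_i$ as coordinate axes for both $g$ and $z$, and set $p_a(t)=t$.

In either case, let $e^{(1)}$ be the first coordinate of $e$ in the chosen axes. Define the vector field $V^i$ by
$$V^i_1(z)=(e^{(1)})^2\int_0^{z_1}\phi\big(g_i,(t,p_2(z_2),\dots,p_j(z_j))\big)\,dt,\qquad V^i_a(z)=\frac{p_a(z_a)}{\varepsilon}\quad(a\ge2).$$
It is $C/\varepsilon$-Lipschitz on a fixed ball containing all gradients.

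For $z$ in that ball, $g\in B_i$ and $H\succeq0$, put $S_i=\sum_{a\ge2}p_a'(z_a)H_{aa}$. Differentiation gives
$$\big|\operatorname{tr}(DV^i(z)H)-\phi(g,z)\,e'He-S_i/\varepsilon\big|\le C\varepsilon\operatorname{tr}H+C\sqrt{S_i\operatorname{tr}H}.$$
The first error comes from changing the arguments of $\phi$. The second covers the cross terms, because $p_a'|H_{1a}|\le(H_{11}p_a'H_{aa})^{1/2}$. On a steep ball it also covers $e'He-(e^{(1)})^2H_{11}$, and on a mild ball this difference is zero. The inequality of arithmetic and geometric means now yields
$$-C\varepsilon\operatorname{tr}H\ \le\ \operatorname{tr}(DV^i(z)H)-\phi(g,z)\,e'He\ \le\ C\varepsilon\operatorname{tr}H+2S_i/\varepsilon.\tag{11}$$

*Step 3: integration by parts.* Define
$$\Lambda(u)=\sum_i\int\chi_i\operatorname{tr}\big(DV^i(\nabla u)\nabla^2u\big)=-\sum_i\int(\nabla\chi_i)'V^i(\nabla u).$$
The last expression involves the gradient at one point at a time. Hence
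$$|(\mathbb E_{\mathbb P}-\mathbb E_{\mathbb Q})\Lambda|\le\frac{C\eta_j}{\varepsilon h}.$$

Apply (11) with $z=\nabla u$ and $H=\nabla^2u$, using the lower bound under $\mathbb P$ and the upper bound under $\mathbb Q$. For atoms of $\mathbb Q$, the term $S_i$ vanishes on mild balls. On a steep ball, $\mathbb E_{\mathbb Q}\int_{B_i}S_i\le Ch^j\lambda_{i2}$. By (6) and (10), the difference of expectations in (7) is at most
$$C\varepsilon+Cm^2\eta_j/\varepsilon^4.$$
The same holds for $-\phi$. Take $\varepsilon=(m^2\eta_j)^{1/5}$, or let $\varepsilon\to0$ if $\eta_j=0$. If this value is too large to be admissible, (7) follows from (6). □

### 3.3. Fixing one decision variable

Let $\mathbb P^s$ and $\mathbb Q^s$ denote the distributions of the slice $u^s$.

**Lemma 3.** *For $j$, $\mathbb P$ and $\mathbb Q$ as in Lemma 2,*
$$\int_{-1}^1\eta_{j-1}(\mathbb P^s,\mathbb Q^s)\,ds\le C\big(m^2\eta_j(\mathbb P,\mathbb Q)\big)^{1/10}.$$

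*Proof.* Put $x=(s,\hat g)$, $X=[-1,1]\times I_{j-1}$ and $Y_u(x)=\nabla u^s(\hat g)$. If $s=\partial_1u(t,\hat g)$, then $Y_u(x)=\nabla_{\hat g}u(t,\hat g)$.

We first claim that $\int\|DY_u\|\le C$ over $(-2,2)\times[-3,3]^{j-1}$. For derivatives in $\hat g$, apply (6) to $u^s$. For the derivative in $s$, substitute $ds=\partial_{11}u\,dt$. This turns $\|\partial_sY_u\|\,ds$ into $\|\partial_1\nabla_{\hat g}u\|\,dt$, and (6) applies to $u$.

Take a smooth partition of unity $(\theta_l)$ on $X$, as before, supported in balls of a small radius $\rho$. Let $\bar Y_{u,l}$ be the average of $Y_u$ over ball $l$. By the Poincaré inequality,
$$\sum_l\int\theta_l\|Y_u-\bar Y_{u,l}\|\le C\rho.\tag{12}$$
By Kantorovich duality, there is a 1-Lipschitz $\psi_l$ with $|\psi_l|\le C$ and
$$W_1(\bar Y_{u,l})=(\mathbb E_{\mathbb P}-\mathbb E_{\mathbb Q})\psi_l(\bar Y_{u,l}).$$
The function $\Theta(x,y)=\sum_l\theta_l(x)\psi_l(y)$ is bounded and $C/\rho$-Lipschitz. Two applications of (12) give
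$$\int_XW_1(Y_u(x))\,dx\le C\rho+(\mathbb E_{\mathbb P}-\mathbb E_{\mathbb Q})\int\Theta(x,Y_u(x))\,dx.$$
Under the same substitution, the last integral equals
$$\int\Theta\big((\partial_1u,\hat g),\nabla_{\hat g}u\big)\,\partial_{11}u\,dg.$$
Its integrand vanishes unless $|t|<2$. We may therefore insert a Lipschitz cutoff in $t$ and apply Lemma 2 to a multiple of the resulting test function. This gives the bound $C\rho+C(m^2\eta_j)^{1/5}/\rho$.

Take $\rho=(m^2\eta_j)^{1/10}$, or let $\rho\to0$ if $\eta_j=0$. If this value is too large to be admissible, the claim follows from $\eta_{j-1}\le C$. □

### 3.4. Proof of Theorem 1

Scale so that $L=R=1$. The function $v_\xi(g)=-w_\xi(-g)$ is convex and 1-Lipschitz, and its gradient is $z_{-g}(\xi)$ almost everywhere.

*From divergence to distance.* Let $x=z_{-g}(\xi)$ and $y=z_{-g}(\zeta)$. Apply (5) to scenario $\zeta$, at both $x$ and $y$, with $\tilde f=-g\pm he_a$, where $e_a$ is the $a$th coordinate vector. This gives
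$$|x_a-y_a|\le\frac{2d_{-g}(\xi,\zeta)}h+\frac{v_\zeta(g+he_a)-2v_\zeta(g)+v_\zeta(g-he_a)}h.$$
The last term has integral at most $Ch$ over $I_k=[-3,3]^k$. Optimizing over couplings at each price, and then over $h$, we obtain
$$\int_{I_k}W_1(\nabla v_\xi(g))\,dg\le C\bar D^{1/2}.\tag{13}$$

Mollify $v_\xi$ at scale $\tau$ and add $\sum_ab(g_a)$, to obtain $u_\xi\in\mathcal U_k$. The added term shifts both gradient distributions equally. Thus $\eta_k$ tends to the left side of (13) as $\tau\to0$. By (4), the convex conjugate satisfies $|u_\xi^*-q(\cdot;\xi)|\le C\tau$ on $\mathcal Z$.

*Down to one variable.* Slicing does not increase the number of atoms. Applying Lemma 3 a total of $k-1$ times, with Jensen's inequality, gives
$$\int_{[-1,1]^{k-1}}\eta_1(\mathbb P^{z_1,\dots,z_{k-1}},\mathbb Q^{z_1,\dots,z_{k-1}})\le Cm^{2/9}\eta_k^{10^{1-k}}.\tag{14}$$
For $u\in\mathcal U_1$, the minimizer of $u(t)-st$ is
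$$t_u(s)=-2+\int_{-2}^2\mathbf 1\{u'(t)<s\}\,dt.$$
On the line, $W_1$ is the $L^1$ distance between distribution functions. Hence
$$\int_{-1}^1|(\mathbb E_{\mathbb P}-\mathbb E_{\mathbb Q})t_u(s)|\,ds\le\eta_1.$$

*Back to the cost.* For the iterated slice of $u_\xi$, the minimizer at $s=z_k$ is $\partial_ku_\xi^*(z)$. Put $G=\mathbb E_{\mathbb Q}u_\xi^*-\mathbb E_{\mathbb P}u_\xi^*$. The right side of (14) then bounds the $L^1$ norm of $\partial_kG$ on $[-1,1]^k$. The same argument applies to every coordinate.

The function $G$ is $C$-Lipschitz on this cube. If $\bar G$ is its mean, the Lipschitz bound and the Poincaré inequality give
$$\|G-\bar G\|_\infty^{k+1}\le C\|G-\bar G\|_1\le C\|\nabla G\|_1.$$
Let $\tau\to0$ and use (13), noting that $2/(9(k+1))\le1/9$. For $k=1$, Lemma 3 is not used, so $m$ does not appear. □

## 4. Linear Recourse

For linear problems, counting cells gives a much stronger estimate. Let $\Delta=[-L,L]^k$. Call a triangulation of $\Delta$ *adapted* to a scenario $\xi$ if $w_\xi$ is affine on each simplex. Let $N$ be its number of $k$-dimensional simplices. When $\mathcal Z$ is a polytope and the recourse is (2), there are two useful cases.

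* **Finitely many scenarios.** Suppose that $m$ functions $w_\zeta$ each have at most $V$ affine pieces. One may take $V$ to be the number of bases of the single-scenario linear problem. At most $m\binom V2$ hyperplanes separate the pieces. An arrangement of $H$ hyperplanes in a cube has a triangulation with at most $C(H+1)^k$ simplices (Clarkson 1988). Thus we can take $N\le C(mV^2)^k$.

* **Fixed technology.** Suppose that $A(\xi)=A$. The reduced costs of each basis are then affine in $f$ and independent of $\xi$. Triangulate the arrangement of their zero sets. This one triangulation is adapted to every scenario.

### 4.1. An exact representation

For each nonempty face $\varphi$ of the triangulation, fix a $k$-simplex $\sigma(\varphi)$ that contains it.

**Lemma 4.** *For every continuous concave function $\psi$ on a triangulated convex polytope $\Delta$,*
$$\max_\Delta\psi=\sum_\varphi\ \sum_{\varphi_0\subseteq\varphi}(-1)^{\dim\varphi-\dim\varphi_0}\max_{\varphi_0}\psi,\tag{15}$$
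*where both sums range over nonempty faces. If $\psi$ is affine on $\varphi$, the inner sum equals $(-1)^{\dim\varphi}\min_\varphi\psi$.*

*Proof.* The relative interiors of the faces partition $\Delta$. Inclusion and exclusion within each face give
$$\mathbf 1_\Delta=\sum_\varphi\sum_{\varphi_0\subseteq\varphi}(-1)^{\dim\varphi-\dim\varphi_0}\mathbf 1_{\varphi_0}.$$
The Euler characteristic is a linear functional on the span of indicators of compact convex sets, and it equals one on each nonempty such set (Barvinok 2002, Section I.7). Applying it shows that the coefficients above sum to one.

Now multiply the identity by the indicator of the convex set $\{\psi\ge t\}$, apply the Euler characteristic, and integrate over $t\ge\min\psi$. This proves (15). The last assertion is the inclusion–exclusion identity between maxima and minima, applied to the values at the vertices. □

**Theorem 2.** *Under Assumption 1, suppose that one triangulation is adapted to every scenario, as holds for linear problems with fixed technology. Let $z_\sigma(\xi)$ be the wait-and-see decision at prices interior to $\sigma$. For every $\mathbb P$ there is a constant $\kappa_{\mathbb P}$ such that*
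$$F_{\mathbb P}(z)=\kappa_{\mathbb P}+\sum_\varphi(-1)^{\dim\varphi}\,\mathbb E_{\mathbb P}\Big[\min_{f\in\varphi}f'\big(z_{\sigma(\varphi)}(\xi)-z\big)\Big],\qquad z\in\mathcal Z.\tag{16}$$

*Proof.* Apply Lemma 4 to $\psi(f)=w_\xi(f)-f'z$, whose maximum is $q(z;\xi)$ by (4). On $\sigma$, this function equals $f'(z_\sigma(\xi)-z)$ plus a term independent of $f$ and $z$. Take expectations. □

Each expectation in (16) involves the distribution of decisions at one price. It is not necessary to know which decisions at different prices came from the same scenario.

### 4.2. Lipschitz stability

For stability, the triangulation only has to be adapted to the reduced distribution.

**Theorem 3.** *Under Assumption 1, let $\mathbb P$ be any distribution. Suppose that a triangulation with $N$ simplices of dimension $k$ is adapted to every scenario of $\mathbb Q$. If $D_f(\mathbb P,\mathbb Q)\le\epsilon$ for a dense set of prices in $\Delta$, then*
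$$\Gamma(\mathbb P,\mathbb Q)\le CN\epsilon.$$
*For linear problems, the factor $CN$ can be taken at most $C(mV^2)^k$ when $\mathbb Q$ has $m$ scenarios. With fixed technology, it can be taken independent of both distributions.*

*Proof.* Fix a $k$-simplex $\sigma$. Choose an interior price $f_\sigma$ from the dense set, so close to the centroid that
$$f_\sigma-\frac{f-f_\sigma}{k+1}\in\sigma\qquad\text{for all }f\in\sigma.$$
Write $x_\xi=z_{f_\sigma}(\xi)$. For a scenario $\zeta$ of $\mathbb Q$, the vector $x_\zeta$ is the gradient of $w_\zeta$ on $\sigma$. Thus (5) gives
$$r_{f_\sigma}(x_\xi;\zeta)\ge(f-f_\sigma)'(x_\zeta-x_\xi),\qquad f\in\sigma.$$
Using the reflected price as well, we obtain
$$\max_{f\in\sigma}|(f-f_\sigma)'(x_\xi-x_\zeta)|\le2(k+1)\,d_{f_\sigma}(\xi,\zeta).\tag{17}$$

Next we show that $w_\xi$ is nearly affine on $\sigma$, on average under $\mathbb P$. Let $f$ be an interior price from the dense set, and let $\tilde f\in\sigma$. By (5),
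$$2d_f(\xi,\zeta)\ge r_f(x_\zeta;\xi)\ge[w_\xi(\tilde f)-w_\xi(f)]-[w_\zeta(\tilde f)-w_\zeta(f)].$$
The expectation of the right side does not depend on the coupling. By continuity, $G=\mathbb E_{\mathbb P}w_\xi-\mathbb E_{\mathbb Q}w_\zeta$ varies by at most $2\epsilon$ on $\sigma$.

The linearization error
$$E_\xi(f)=w_\xi(f_\sigma)+(f-f_\sigma)'x_\xi-w_\xi(f)$$
is nonnegative and convex. By (17), for $f\in\sigma$,
$$\mathbb E_{\mathbb P}E_\xi(f)=G(f_\sigma)-G(f)+(f-f_\sigma)'(\mathbb E_{\mathbb P}x_\xi-\mathbb E_{\mathbb Q}x_\zeta)\le2(k+2)\epsilon.$$
Its maximum on $\sigma$ is attained at one of $k+1$ vertices. Therefore
$$\mathbb E_{\mathbb P}\max_\sigma E_\xi\le2(k+1)(k+2)\epsilon.\tag{18}$$

Now expand $q(z;\xi)$ by (4) and (15). In the inner sum for a face $\varphi$, replace $w_\xi$ by its linearization on $\sigma=\sigma(\varphi)$. The error is at most $2^{k+1}\max_\sigma E_\xi$, and it is zero for scenarios of $\mathbb Q$. The inner sum becomes
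$$(-1)^{\dim\varphi}\Big[w_\xi(f_\sigma)-f_\sigma'z+\min_{f\in\varphi}(f-f_\sigma)'(x_\xi-z)\Big].$$
The first term is independent of $z$, and the second is the same for both distributions. By (17), the expectations of the third differ by at most $2(k+1)\epsilon$.

There are at most $2^{k+1}N$ faces. Summing and using (18), we find that $F_{\mathbb P}-F_{\mathbb Q}$ lies within $CN\epsilon$ of a constant. □

### 4.3. Performance Bound

In the setting of Theorem 2, both the decisions and $d_f$ are constant on the interior of each simplex. We write $D_\sigma$ for the divergence there.

**Corollary 1.** *In the setting of Theorem 2, let $m\ge N$. There is a distribution $\mathbb Q$ on at most $m$ scenarios of $\mathbb P$ with*
$$\max_\sigma D_\sigma(\mathbb P,\mathbb Q)\le CLR\,(N/m)^{1/k}.$$
*Every $\mathbb Q$ satisfying this inequality has regret at most $CLR\,N^{1+1/k}m^{-1/k}$ at every price.*

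*Proof.* Partition $\mathcal Z$ into at most $\ell=\lfloor m/N\rfloor$ sets of diameter at most $CR\ell^{-1/k}$. For each $\sigma$, require that $z_\sigma$ fall into each set with the same probability under $\mathbb P$ and $\mathbb Q$. Apart from normalization, these are at most $N(\ell-1)$ linear conditions. Carathéodory's theorem gives a solution with at most $m$ atoms.

For each $\sigma$, couple within the sets and apply (3). Theorem 3 gives the regret bound. □

A ground cost that dominates cost differences cannot certify this rate in general. Take $k=1$, $\mathcal Z=[0,2d]$, $\xi$ uniform on $[0,1]^d$, and
$$q(z;\xi)=\frac1d\sum_{j=1}^d|z-2(j-1)-\xi_j|.$$
The difference $q(\cdot;\xi)-q(\cdot;\zeta)$ changes by $2|\xi_j-\zeta_j|/d$ across $[2j-2,2j-1]$. Any dominating cost is therefore at least $\|\xi-\zeta\|_\infty/d$. By a volume bound, its transport cost to $m$ points is at least of order $m^{-1/d}$. For the same problem, Corollary 1 certifies order $m^{-1}$.

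### 4.4. The number of prices

In this subsection only, let $\mathcal Z=\mathbb R^k$, let $K>k\ge2$, and let
$$q(z;\xi)=\max_{1\le t\le K}(a_t'z+\xi_t),\qquad\xi\in\mathbb R^K.$$
We call the slopes *generic* if any $k+1$ of them are affinely independent and no two hyperplanes spanned by distinct $k$-subsets are parallel. A price $f$ is *nondegenerate* if $-f$ lies in the convex hull of the slopes and on none of these hyperplanes.

At a nondegenerate price, every scenario has a unique optimal decision. For finite distributions, $D_f=0$ then holds exactly when the two distributions of decisions agree.

**Definition 2.** A set of nondegenerate prices is *sufficient* if, for all finitely supported $\mathbb P$ and $\mathbb Q$, zero divergence at these prices implies that $F_{\mathbb P}-F_{\mathbb Q}$ is constant.

**Theorem 4.** *For generic slopes, the smallest sufficient set has exactly $\binom{K-1}{k}$ prices. In particular, one price suffices if and only if $K=k+1$.*

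*Proof.* For a set $B$ of $k+1$ indices, let $\chi_B(f)$ indicate that $-f\in\operatorname{conv}\{a_t:t\in B\}$.

*Sufficiency.* The full-dimensional subdifferentials of $q(\cdot;\xi)$ subdivide the convex hull of the slopes, and the optimal decision is constant on the interior of each cell. Triangulate each cell using its own vertices. At nondegenerate prices, the difference between the two distributions of decisions is then $\sum_B\chi_B(f)\mu_B$, for signed measures $\mu_B$ independent of $f$.

Coning the boundary of a simplex from $a_1$ writes $\chi_B$ as a signed sum of indicators of simplices with vertex $a_1$. The matrix $(\chi_B(f))_{f,B}$ thus has rank at most $\binom{K-1}k$. Choose prices whose rows form a basis of its row space. Agreement at these prices implies agreement at all nondegenerate prices.

Formula (4) holds here with $\Delta=-\operatorname{conv}\{a_t\}$, and hence so does (16). It follows that $F_{\mathbb P}-F_{\mathbb Q}$ is constant.

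*Necessity.* Suppose that fewer prices are given. There are coefficients $\beta_B$, indexed by the sets $B\ni1$ and not all zero, such that
$$\sum_B\beta_B\chi_B(f)=0\qquad\text{at each given price.}\tag{19}$$

For each such $B$, choose $\xi^B$ equal to zero on $B$ and negative elsewhere, so that no $k+2$ pieces tie at any point. Its subdivision is a triangulation containing the simplex $B$, and it is unchanged by small perturbations. For small $\varepsilon>0$, define the signed measure
$$\nu_B=\sum_{U\subseteq B}(-1)^{|U|}\delta_{\xi^B+\varepsilon\mathbf 1_U}.$$

The optimal decision on a simplex $\tilde B$ depends only on the intercepts indexed by $\tilde B$. Its contributions therefore cancel unless $\tilde B=B$. On $B$, the decision is $\varepsilon\sum_{t\in U}y_t$ for certain nonzero vectors $y_t$. So the image of $\nu_B$ under $z_f$ is $\chi_B(f)\theta_B$, where $\theta_B$ is the convolution of the measures $\delta_0-\delta_{\varepsilon y_t}$, $t\in B$.

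Put $h_B(z)=\max_{t\in B}a_t'z$. We claim that
$$\int q(z;\xi)\,d\nu_B=\sum_{U\subseteq B}(-1)^{|U|}\max_{t\in B}\big(a_t'z+\varepsilon\mathbf 1_U(t)\big)=(\theta_B*h_B)(z)+\text{const}.$$
If one piece in $B$ lies more than $\varepsilon$ below another, the first two expressions vanish by cancellation in that intercept. Otherwise $z=O(\varepsilon)$, and the pieces outside $B$ are inactive. This proves the first equality. The second holds because changing these $k+1$ intercepts translates $h_B$ and adds a constant.

Translates of scenario costs are again scenario costs. Translate $\nu_B$ according to the convolution of all the other measures $\theta_{\tilde B}$, multiply by $\beta_B$, and sum over $B$. This gives a finitely supported signed measure $\nu$ of total mass zero. By (19), its image under $z_f$ vanishes at every given price. Up to a constant, its expected cost is
$$\theta*\sum_B\beta_Bh_B,\tag{20}$$
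where $\theta$ is the convolution of all the $\theta_B$.

It remains to show that (20) is not constant. For a $k$-subset $T$, let $n_T$ be a normal to the hyperplane through its slopes. In the sense of distributions,
$$\prod_{T\subset B}(n_T'\nabla)\,h_B=\gamma_B\delta_0,\qquad\gamma_B\ne0.$$
Indeed, after subtracting a linear function and changing coordinates, this is the identity
$$\partial_1\cdots\partial_k(\partial_1+\dots+\partial_k)\max(0,y_1,\dots,y_k)=\partial_1\cdots\partial_k\Big(1-\prod_a\mathbf 1\{y_a\le0\}\Big)=(-1)^{k+1}\delta_0.$$
Applying the product of $n_T'\nabla$ over all $k$-subsets to (20) gives $p(\nabla)\theta$, where
$$p(\omega)=\sum_B\beta_B\gamma_B\prod_{T\not\subset B}n_T'\omega.$$

Choose $B$ with $\beta_B\ne0$. On the hyperplane $n_{B\setminus\{1\}}'\omega=0$, every other term vanishes. By genericity, the term for $B$ does not vanish identically there. So $p\ne0$. The Fourier transform of $\theta$ is a nonzero analytic function, and hence $p(\nabla)\theta\ne0$.

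The normalized positive and negative parts of $\nu$ are the required $\mathbb P$ and $\mathbb Q$. □

## 5. Examples

### 5.1. A random technology matrix

Theorem 1 depends on the number of scenarios of $\mathbb Q$, and Theorem 2 requires a common triangulation. The next example shows that neither restriction can simply be dropped.

**Theorem 5.** *There is a two-stage linear problem with $k=2$, fixed recourse and a random technology matrix that has the following properties.*

*(a) Two bounded continuous distributions satisfy $D_f(\mathbb P,\mathbb Q)=0$ for every $f\in\mathbb R^2$. Yet at $f=0$, the unique optimal decision under $\mathbb Q$ has regret $1/3$ under $\mathbb P$.*

*(b) For every $m=3\ell^2$ with $\ell\in\mathbb N$, two $m$-point distributions in the same bounded set have the same regret and satisfy $\sup_fD_f\le C/\sqrt m$.*

*Proof.* Let $\mathcal Z=[-2,2]\times[0,1]$ and
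$$q(z;a,x,s)=a'z+|z_1-x-sz_2|.$$
This is a maximum of two affine functions, so it is a linear recourse cost. Choose $(x,s)$ uniformly from
$$\mathbb P:\ \{(0,-1),(1,0),(-1,1)\},\qquad\mathbb Q:\ \{(1,-1),(-1,0),(0,1)\}.$$
Under both distributions, each of $s$, $x$ and $x+s$ is uniform on $\{-1,0,1\}$.

Put $v_s=(1,-s)$. Let $U_{-1},U_0,U_1$ be uniform on $[-1,1]$, independent of each other and of $(x,s)$. Set $a=\sum_{t\ne s}U_tv_t$. Let $\rho_s$ be the density of $a$ given $s$, and let $\rho$ be the density of $\sum_tU_tv_t$.

Fix a price $f$. Since $a$ has a density, the optimal decision is almost surely unique. It is a corner of $\mathcal Z$ or one of the endpoints $(x,0)$ and $(x+s,1)$ of the kink.

Given $(x,s)$, the probability that a specified corner is optimal depends only on $s$. The endpoint $(x,0)$ is optimal exactly when
$$-f-a=tv_s-\lambda e_2\qquad\text{for some }|t|\le1,\ \lambda\ge0.$$
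This parametrization has Jacobian of absolute value one. The conditional probability is therefore
$$\int_0^\infty\!\!\int_{-1}^1\rho_s(-f-tv_s+\lambda e_2)\,dt\,d\lambda=2\int_0^\infty\rho(-f+\lambda e_2)\,d\lambda,$$
which does not depend on $(x,s)$. The same holds for the upper endpoint. Thus the distributions of $z_f$ agree, and $D_f=0$ by (3).

Since $a$ has mean zero,
$$F_{\mathbb P}(z)=\tfrac13\big(|z_1+z_2|+|z_1-1|+|z_1+1-z_2|\big),\qquad F_{\mathbb Q}(z_1,z_2)=F_{\mathbb P}(-z_1,z_2).$$
Minimizing $F_{\mathbb P}$ over $z_1$ gives $(1+\max\{z_2,1-z_2\})/3$. Its unique minimizer is $(-\frac12,\frac12)$, with value $\frac12$. The minimizer of $F_{\mathbb Q}$ is $(\frac12,\frac12)$, where $F_{\mathbb P}=\frac56$. This proves (a).

For (b), divide $[-1,1]$ into $\ell$ equal intervals and round each $U_t$ to the midpoint of its interval. The expected costs do not change. A decision can change only if $f+a$ lies within $C/\ell$ of one of finitely many fixed lines. This event has probability at most $C/\ell$, uniformly in $f$. Couple equal decisions with probability at least $1-C/\ell$, and apply (3). □

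Replacing $\mathcal Z$ by $\mathcal Z\times\{0\}$ extends the example to every $k\ge2$. Together with Theorem 1, this shows that under Assumption 1 a stability bound uniform in $m$ exists if and only if $k=1$.

### 5.2. The number of cells

Take $\mathcal Z=[0,1]$ and $q(z;\xi)=\xi z$. Let $\mathbb Q$ be uniform on the points $j/m$, and let $\mathbb P$ be uniform on the points $(j-\frac12)/m$, for $j=1,\dots,m$. Then $\Gamma=1/(2m)$, and we can take $N=m$.

Couple equal indices. At each price, at most one pair has different decisions, so $D_f\le1/(4m^2)$. Hence $\Gamma\ge2N\sup_fD_f$, and the linear dependence on $N$ in Theorem 3 cannot be improved.

### 5.3. Observations and Discussion

1. Our guarantees require the divergence across prices. They do not certify the algorithm of Bertsimas and Mundru when it is run at a single price. Theorem 4 shows that the divergence at one price cannot provide such a certificate in general.

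2. The results describe what the divergence can detect, and they do not give an efficient algorithm. The number $N$ can be exponential in the size of the problem. We do not claim that the exponents in Theorem 1 are sharp.

3. Corollary 1 gives the rate of a transport certificate. It is not the best attainable regret, and for $k>2$ it is slower than the usual $m^{-1/2}$ guarantee for sampling.

## 6. Conclusion

We have shown that unlabeled wait-and-see decisions, observed across prices, control the quality of the hedged decision of a finite reduced model with convex Lipschitz recourse. This gives the problem-dependent divergence a stability theory that needs no domination assumption and no auxiliary norm. For linear problems the control is Lipschitz, and with fixed technology it comes from an exact formula for the expected cost. It remains open to determine the best Hölder exponent for convex recourse, and the best dependence on $m$ when the technology matrix is random.

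## References

Barvinok A (2002) *A Course in Convexity* (American Mathematical Society).

Bertsimas D, Mundru N (2023) Optimization-based scenario reduction for data-driven two-stage stochastic optimization. *Operations Research* 71(4):1343–1361.

Brion M (1988) Points entiers dans les polyèdres convexes. *Annales Scientifiques de l'École Normale Supérieure* 21(4):653–663.

Clarkson KL (1988) A randomized algorithm for closest-point queries. *SIAM Journal on Computing* 17(4):830–847.

De Loera JA, Hoşten S, Santos F, Sturmfels B (1996) The polytope of all triangulations of a point configuration. *Documenta Mathematica* 1:103–119.

Dupačová J, Gröwe-Kuska N, Römisch W (2003) Scenario reduction in stochastic programming. *Mathematical Programming* 95(3):493–511.

Fu JHG (1989) Monge–Ampère functions I. *Indiana University Mathematics Journal* 38(3):745–771.

Henrion R, Römisch W (2022) Problem-based optimal scenario generation and reduction in stochastic programming. *Mathematical Programming* 191:183–205.

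Hewitt M, Ortmann J, Rei W (2022) Decision-based scenario clustering for decision-making under uncertainty. *Annals of Operations Research* 315:747–771.

Lawrence J (1991) Polytope volume computation. *Mathematics of Computation* 57:259–271.

Lorentz GG (1949) A problem of plane measure. *American Journal of Mathematics* 71(2):417–426.

Madansky A (1960) Inequalities for stochastic linear programming problems. *Management Science* 6(2):197–204.

Naiman DQ, Wynn HP (1997) Abstract tubes, improved inclusion-exclusion identities and inequalities and importance sampling. *Annals of Statistics* 25(5):1954–1983.

Peyrouset N, Tran B (2026) Stability of two-stage stochastic programs under problem-dependent costs. *arXiv preprint arXiv:2603.08087*.

Rujeerapaiboon N, Schindler K, Kuhn D, Wiesemann W (2022) Scenario reduction revisited: Fundamental limits and guarantees. *Mathematical Programming* 191:207–242.

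Schapira P (1995) Tomography of constructible functions. *Lecture Notes in Computer Science* 948:427–435.

Wallace SW (2000) Decision making under uncertainty: Is sensitivity analysis of any use? *Operations Research* 48(1):20–25.

Werner Y, Morales JM, Pineda S, Roald L, Wogrin S (2026) Scenario reduction for two-stage stochastic mixed-integer programs. *arXiv preprint arXiv:2607.11593*.
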